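# Equal-Weight Kernel Coresets of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many points of an i.i.d. sample must be kept, with equal weights, to reproduce the sample in maximum mean discrepancy for Gaussian and inverse multiquadric kernels. For the Monte Carlo accuracy $n^{-1/2}$, existing equal-weight guarantees use about $\sqrt n$ of the $n$ points. We show that polylogarithmically many suffice, and can be selected in near-linear time, when the density is bounded above and below on a bounded connected Lipschitz domain in $\mathbb R^d$. The optimal size depends on the boundary. For the Gaussian kernel and $L=\log n/\log\log n$, it is $\Theta(L^{d+1})$ on smooth domains and $\Theta(L^{2d})$ on polytopes, against $\Theta(L^d)$ with arbitrary weights. Without connectedness, $n^{O(1/\log\log n)}$ points suffice for the Gaussian kernel, and this is also tight.

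## I. Introduction

Distribution compression replaces a large sample by a small representative subset, or *coreset*. Equal weights are especially convenient, because the coreset can then be passed to any procedure that accepts a sample. Quality is commonly measured by the maximum mean discrepancy
$$\operatorname{MMD}(\mu,\nu)=\sup_{\|f\|_{\mathcal H}\le1}|\mu f-\nu f|,$$
where $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $\kappa$.

For Gaussian and other analytic kernels, the strongest equal-weight guarantees known to us come from kernel thinning and its successors [1]–[4]. They give error $1/m$ with $m$ points, up to logarithms. The same order is known for general targets when the points may be placed freely [5]. Weighted coresets do exponentially better: polylogarithmically many points preserve the accuracy $n^{-1/2}$ of an $n$-point sample [3], [6].

This gap is usually attributed to the $\Omega(1/m)$ lower bound of Phillips and Tai [7]. That bound concerns specially chosen discrete inputs. It leaves open how small an equal-weight coreset of a sample from a continuous distribution can be.

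We answer this question for the supports listed below, with densities bounded above and below. The accuracy $\varepsilon$ may be any inverse power of $n$. We put $L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for the Gaussian kernel and $L=\log(1/\varepsilon)$ for inverse multiquadrics.

| Support | Optimal equal-weight size |
|---|---|
| Connected $C^2$ domain | $\Theta(L^{d+1})$ |
| Product of $r$ such domains | $\Theta(L^{d+r})$ |
| Convex polytope | $\Theta(L^{2d})$ |
| Any connected Lipschitz domain | $O(L^{2d})$ |
| Disconnected, generic masses, Gaussian kernel | $e^{\Theta(L)}$ |

The construction has two steps. First, we move small rigid clusters of ideal points until they match the required polynomial moments. Second, we replace each cluster by the same number of sample points. The second step is a finite-sample analogue of Lyapunov's convexity theorem [8]: for a continuous distribution, unweighted subset sums fill a whole box of moment vectors to any prescribed polynomial accuracy.

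***Notation.*** The sample $X_1,\dots,X_n$ is i.i.d. from $P$. Its empirical measure is $P_n$, and $P_S$ is that of a subsample $S$. A fixed cube $Q$ contains the support of $P$ in its interior, and $\|\cdot\|_Q$ is the supremum norm on $Q$. The space $\Pi_t$ consists of the polynomials of degree at most $t$, and $\phi_t(x)$ is the vector of monomials of degrees $1,\dots,t$. We use the standard fact that coefficient norms and $L^p$ norms on fixed balls or cubes are equivalent on $\Pi_t$ up to factors $C^t$.

Positive constants $c,C$ may change between occurrences. They may depend on the dimension, kernel, domain, density bounds and accuracy exponent $A$, but never on $n$, $t$ or $\varepsilon$. Running times count operations on real numbers, including integer parts.

## II. Moment Matching with Sample Points

> **Assumption 1.** One of the following holds.
>
> **(G)** $\kappa(x,y)=\exp(-|x-y|^2/2\sigma^2)$. We then put $\omega(t)=t\log t$ and $L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.
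>
> **(E)** $\kappa$ is translation invariant, with spectral density satisfying $\hat\kappa(\xi)\ge ce^{-C|\xi|}$ and $\int e^{c|\xi|}\hat\kappa<\infty$. We then put $\omega(t)=t$ and $L=\log(1/\varepsilon)$.

**Remark 1.** Case (E) contains the inverse multiquadrics $(1+|x-y|^2/\sigma^2)^{-b}$, $b>0$. We always take $\varepsilon\le1/100$, so that $\omega(L)\asymp\log(1/\varepsilon)$ in both cases.

We first relate the kernel to polynomials.

> **Lemma 1.** Let $t\ge2$.
>
> (i) If $\|f\|_{\mathcal H}\le1$, then $\|f-p\|_Q\le Ce^{-c\omega(t)}$ for some $p\in\Pi_t$. The derivatives of $f$ of any fixed order are bounded by a constant.
>
> (ii) There is $\psi\ge0$ on $\mathbb R^d$, with $c\le\psi\le1$ on $Q$, such that $\|p\psi\|_{\mathcal H}+\|p\psi^2\|_{\mathcal H}\le e^{C\omega(t)}\|p\|_Q$ for all $p\in\Pi_t$.

*Proof.* (i) Write $f(x)=\int e^{ix\cdot\xi}h(\xi)\hat\kappa(\xi)\,d\xi$ with $\int|h|^2\hat\kappa\le1$. In case (G), Cauchy–Schwarz bounds the $j$th directional derivatives by $C^j\sqrt{j!}$, and Taylor's theorem applies. In case (E), $f$ is bounded and holomorphic in a fixed complex strip, so its tensor Chebyshev expansion on $Q$ converges geometrically.

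(ii) Up to a constant, $\|f\|_{\mathcal H}^2=\int|\hat f|^2/\hat\kappa$. In case (G), take $\psi=e^{-|x|^2/4\sigma^2}$. For $s^2\in\{\sigma^2,2\sigma^2\}$ and $|\alpha|\le t$,
$$\|x^\alpha e^{-|x|^2/2s^2}\|_{\mathcal H}^2\le C^t\int \mathrm{He}_\alpha(s\xi)^2e^{-s^2|\xi|^2/2}\,d\xi\le C^t\alpha!,$$
where $\mathrm{He}_\alpha$ is a Hermite polynomial. Sum over the monomials of $p$.

In case (E), let $\psi$ be the convolution of $1_Q$ with the $N(0,I/t)$ density. It is entire, and
$$|\psi(x+iy)|\le C\exp\big(t|y|^2/2-ct\operatorname{dist}(x,Q)^2\big).$$
For bounded $y$, the $L^2$ norms of $p\psi$ and $p\psi^2$ on $\mathbb R^d+iy$ are therefore at most $C^t\|p\|_Q$. Plancherel's identity for $y\in\{-C,C\}^d$ gives the claim. ∎

The next lemma uses differencing in the manner of Karmarkar and Karp [9], Wagner [10], and Turner, Meka and Rigollet [11]. Its useful feature is that the number $k$ of selected points is constant.

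> **Lemma 2.** Fix integers $\ell,B\ge1$ and let $\phi=\phi_\ell$. There are $k\in\mathbb N$, $b>0$ and $u_1,\dots,u_k\in(0,1)^d$ with the following property. Draw $N$ independent points from a density bounded above and below on $[0,1]^d$. With probability at least $1-Ce^{-c\sqrt N}$, every $v$ with $|v-\sum_i\phi(u_i)|_\infty\le b$ is within $N^{-B}$, in maximum norm, of the sum of $\phi$ over $k$ distinct drawn points. These points can be found in $O(N)$ operations.

*Proof.* Let $D$ be the dimension of $\phi$. The vectors $\partial_l\phi(x)$, $x\in(0,1)^d$, span $\mathbb R^D$, since no nontrivial combination of the monomials is constant. Hence
$$\Phi(x^1,\dots,x^D)=\sum_i\phi(x^i)$$
has a derivative of rank $D$ at some interior point $\bar u$. Append $Dd-D$ coordinates to $\Phi$ to obtain a local diffeomorphism. For a small $b\le1$, it maps a neighborhood $W$ of $\bar u$ onto the cube of radius $b$ about the image of $\bar u$, with Jacobian bounded above and below.

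Put $G=2\lceil N^{1/(2D)}\rceil$ and $b_j=bG^{-j}$. A *packet of level $j$* is a set of $2^jD$ drawn points. Its *value* is the sum of $\phi$ over these points minus $2^j\Phi(\bar u)$. We maintain the following invariant for a constant number of levels:

*There are at least $c_jN$ disjoint packets of level $j$. Given the information revealed so far, their values are independent, lie in $[-b_j,b_j]^D$, and have densities within constant factors of the uniform density there.*

At level zero, split the points into $D$-tuples and keep those in $W$.

Given level $j$, set aside half of the packets as a dictionary. Partition $[-b_j,b_j]^D$ into $(2G)^D\asymp\sqrt N$ cubes of side $b_{j+1}$. With high probability, each cube contains a dictionary value.

For the other half, use the partition into $G^D$ cubes of side $2b_{j+1}$, and reveal only the cube containing each value. With high probability, each cube receives at least $c\sqrt N$ packets. Match packets in each cube $E$ with packets in $-E$, and merge the matched pairs. Keep a merged packet if its value lies in $[-b_{j+1},b_{j+1}]^D$.

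The sum of independent uniform points of $E$ and $-E$ has a product tent density on $[-2b_{j+1},2b_{j+1}]^D$. On the inner cube, this density is within a factor $2^D$ of its maximum. Thus each pair is kept with probability at least a constant, and the invariant persists. Chernoff and union bounds give total failure probability $Ce^{-c\sqrt N}$.

Take $J=2DB$, and let $u_1,\dots,u_k$ consist of $2^J-1$ copies of $\bar u$. The residual $v-(2^J-1)\Phi(\bar u)$ lies in $[-b_0,b_0]^D$. For $j=0,\dots,J-1$, subtract a level-$j$ dictionary value from the cube containing the current residual. The final residual is at most $b_J\le N^{-B}$. The chosen packets are disjoint and contain $k$ points in total. Each level requires only bucketing. ∎

> **Lemma 3.** Fix $A>0$. Suppose that $P$ has a density bounded above and below on a bounded open set $U$, and put $\rho=n^{-1/(2d)}$. There are $k$ and $u_1,\dots,u_k\in(0,1)^d$ such that, for $M\le n^{1/8}$, the following holds with probability at least $1-Ce^{-n^c}$. For all $y_1,\dots,y_M\in U$ at distance at least $2\sqrt d\,\rho$ from $\partial U$, one can find in $O(n)$ operations a subsample $S$ of size $kM$ with
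> $$\operatorname{MMD}\Big(P_S,\ \frac1{kM}\sum_{j,i}\delta_{y_j+\rho u_i}\Big)\le Cn^{-A-1}.$$

*Proof.* Use Lemma 2 with $\ell\ge2d(A+1)$ and $B\ge3(A+1)$. Choose $\theta\in(0,1)$ so that translating all the $u_i$ by a vector of maximum norm at most $\theta$ changes $\sum_i\phi(u_i)$ by at most $b$.

Split the sample into $M$ batches of size $\lfloor n/M\rfloor$. Consider the $O(\sqrt n)$ cubes $z+\rho[0,1]^d\subset U$ with $z\in\theta\rho\mathbb Z^d$. Each batch has at least $cn^{3/8}$ points in each cube in expectation. With the stated probability, every batch has at least $N=\lceil n^{1/3}\rceil$ points in every cube, and the first $N$ of them satisfy the conclusion of Lemma 2 after rescaling.

Given $y_j$, choose a cube with $|y_j-z|_\infty\le\theta\rho$. Select $k$ points from batch $j$ whose rescaled moments match those of the cluster $(y_j+\rho u_i)_i$ within $N^{-B}$. For $\|f\|_{\mathcal H}\le1$, Taylor expansion at $z$ shows that the two sums of $f$ differ by at most $C(N^{-B}+\rho^{\ell+1})\le Cn^{-A-1}$. ∎

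The conclusion is uniform in the $y_j$, so they may depend on the sample. We will find them with the following form of Graves' iteration [12].

> **Lemma 4.** Let $F$ map the closed ball of radius $R$ about zero in a finite-dimensional normed space to another such space, and let $T$ be linear. Suppose that:
>
> 1. every $v$ has a $T$-preimage of norm at most $\|v\|/\gamma$;
> 2. $\|F(h)-F(h')-T(h-h')\|\le\frac\gamma4\|h-h'\|$ on the ball;
> 3. $\|F(0)\|\le\gamma R/4$.
>
> Starting from zero, repeatedly add to $h$ a solution $h'$ of $Th'=-F(h)$ with at most twice the minimal norm. The iterates stay in the ball, $\|F(h)\|$ at least halves at each step, and the limit is a zero of $F$.

*Proof.* Each step has norm at most $2\|F(h)\|/\gamma$, so condition 2 gives the halving. The step lengths sum to at most $4\|F(0)\|/\gamma\le R$. ∎

## III. Compression on Connected Domains

> **Assumption 2.** $P$ is concentrated on a bounded connected open set $\Omega$, where its density lies between two positive constants. One of the following holds.
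>
> **(a)** $\Omega$ is a product of $r\ge1$ domains with $C^2$ boundary. We then put $\beta=d+r$.
>
> **(b)** $\Omega$ has Lipschitz boundary. We then put $\beta=2d$.

**Remark 2.** Intervals count as $C^2$ domains, so (a) includes both the ball and the cube. The density need not be continuous or known. The algorithm uses $\Omega$ and the density bounds through constants and a mesh of polylogarithmic size. This mesh does not depend on the data, and we regard it as precomputed.

Polynomials can vary faster near the boundary. We describe this with local norms $\|\cdot\|_x$ on $\mathbb C^d$. Write $B(x,s)=\{y\in\mathbb R^d:\|y-x\|_x\le s\}$, and let $V(x)$ be the volume of $B(x,1)$.

> **Lemma 5.** For each $t\ge1$ there are norms $\|\cdot\|_x$, $x\in\overline\Omega$, with $c|v|\le\|v\|_x\le Ct^2|v|$ and $V(x)\ge ct^{-\beta}$, such that:
>
> (i) For $x,y\in\overline\Omega$, the ratio $\|v\|_y/\|v\|_x$ and its reciprocal are at most $C(1+\|y-x\|_x)^C$.
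>
> (ii) For $0<s\le1$, the set $B(x,s)\cap\Omega$ contains a translate of $B(x,cs)$.
>
> (iii) For every $N$ and every complex polynomial $g$ of degree at most $t$,
> $$\sup_{v\in\mathbb C^d,\ \|v\|_x\le3}|g(x+v)|\le\frac{C_N}{V(x)}\int_\Omega\frac{|g(y)|\,dy}{(1+\|y-x\|_x)^N}.$$

*Proof. One variable.* Let $\deg g\le2t$, $s\in[0,1]$ and $\Delta(s)=\sqrt{s(1-s)}/t+t^{-2}$. We claim that, for complex $z$ with $|z-s|\le K\Delta(s)$,
$$|g(z)|\le\frac{C_{K,N}}{\Delta(s)}\int_0^1\frac{|g(u)|\,du}{(1+|u-s|/\Delta(s))^N}.\tag{1}$$

Write $s=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and $z=\sin^2(\zeta/2)$ with $\zeta$ as close to $\theta$ as possible. The identity $z-s=\sin\frac{\zeta+\theta}2\sin\frac{\zeta-\theta}2$ gives
$$|z-s|\ge c|\zeta-\theta|\,(|\zeta-\theta|+\sin\theta),$$
so $|\zeta-\theta|\le C/t$.

The function $G(\vartheta)=g(\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree at most $2t$. Let $\chi$ have a smooth Fourier transform, supported in $[-\pi,\pi]$ and equal to one on $[-\pi/2,\pi/2]$. With $\lambda=\pi/(4t)$, Poisson summation gives, for every real $a$,
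$$G(\zeta)=\sum_{j\in\mathbb Z}G((j+a)\lambda)\,\chi(\zeta/\lambda-j-a).$$
The function $\chi$ decays faster than any power on horizontal strips. Average over $a\in[1/4,3/4]$, and use evenness and periodicity of $G$, to obtain
$$|g(z)|\le C_N\,t\int_{\lambda/4}^{\pi-\lambda/4}\frac{|G(\vartheta)|\,d\vartheta}{(1+t|\vartheta-\theta|)^N}.$$
On this range, $u=\sin^2(\vartheta/2)$ satisfies $t\,d\vartheta\asymp du/\Delta(u)$. Both $\Delta(s)/\Delta(u)$ and $|u-s|/\Delta(s)$ are at most $C(1+t|\vartheta-\theta|)^2$. Since $N$ is arbitrary, (1) follows.

*Lipschitz domains.* Put $\|v\|_x=t^2|v|$, so that (i) is immediate. By the uniform cone property, every $x\in\overline\Omega$ is a vertex of a parallelepiped of fixed shape whose interior lies in $\Omega$. This gives (ii). Applying (1) at $s=0$ in each coordinate of the parallelepiped gives (iii).

*One $C^2$ domain.* Write $\Omega=\{\delta>0\}$, where $\delta\in C^2(\mathbb R^d)$ has bounded derivatives and equals the signed distance near $\partial\Omega$. Define
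$$w(x)=\frac{\sqrt{\delta(x)}}t+\frac1{t^2},\qquad \|v\|_x=t|v|+\frac{|v\cdot\nabla\delta(x)|}{w(x)}.$$
Then $V(x)\asymp t^{1-d}w(x)\ge t^{-d-1}$.

Put $\tau=1+\|y-x\|_x$. Taylor's theorem gives $|\nabla\delta(y)-\nabla\delta(x)|\le C\tau/t$ and $|\delta(y)-\delta(x)|\le C\tau^2w(x)$. Consequently $|w(y)-w(x)|\le C\tau\sqrt{w(x)}/t$. Since $w\ge t^{-2}$, the ratio $w(y)/w(x)$ and its reciprocal are at most $C\tau^2$. These estimates prove (i).

At a fixed distance from the boundary, $\|v\|_x\asymp t|v|$. There (ii) is immediate, and (iii) follows from (1) on a cube centered at $x$.

Near the boundary, put $\nu=\nabla\delta(x)$. The inequality $\delta(x+v)\ge v\cdot\nu-C|v|^2$ shows that, for small $c$, the translate of $B(x,cs)$ by $2csw(x)\nu$ lies in $B(x,s)\cap\Omega$. This proves (ii).

For (iii), let $x_0$ be the nearest boundary point. For a large constant $K$, the polynomial map
$$(y,s)\longmapsto x'=x_0+y+(s+K\,y\cdot y)\nu,\qquad y\perp\nu,$$
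sends a box $[-b,b]^{d-1}\times(0,b]$ of fixed size into $\Omega$, with Jacobian one. We may assume $\delta(x)\le b/2$. The complex points $x+v$ with $\|v\|_x\le3$ have coordinates satisfying $|y|\le3/t$ and $|s-\delta(x)|\le Cw(x)$. Apply (1) in each coordinate at $(0,\delta(x))$, and use
$$1+\|x'-x\|_x\le C\big(1+t|y|+|s-\delta(x)|/w(x)\big)^2.$$

*Products.* Take the maximum of the factor norms. Volumes multiply, (i) and (ii) are inherited, and (iii) is applied one factor at a time. ∎

We now construct the ideal clusters.

> **Lemma 6.** For each $t\ge1$ there is a partition of $\Omega$ into cells of volume at least $ct^{-\beta}$ with the following property. Let $\mu$ be a probability measure on $\Omega$ with $P(K)/2\le\mu(K)\le2P(K)$ for every cell $K$. Let $M\ge Ct^\beta$ and $|o_1|,\dots,|o_k|\le ct^{-2}$. Then there are $y_1,\dots,y_M\in\Omega$, at distance at least $ct^{-2}$ from $\partial\Omega$, such that
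> $$\frac1{kM}\sum_{j,i}p(y_j+o_i)=\mu p\qquad\text{for all }p\in\Pi_t.\tag{2}$$
> Given the cell masses and $\mu\phi_t$, one can compute such points, with error at most $C2^{-J}t^2\|p\|_Q$ in (2), in $J\cdot\operatorname{poly}(t,M,k)$ operations.

*Proof.* We use small parameters $\eta\le R$, fixed in Step 5. Until then, constants do not depend on them.

*Step 1: a maximal inequality.* For $p\in\Pi_t$, define
$$g(x)=\sup_v|\partial_vp(x)|,\qquad g^*(x)=\sup_{v,z}|\partial_vp(x+z)|,\qquad |p|_*=\int_\Omega g.$$
Here $v$ is real with $\|v\|_x\le1$, and $z$ is complex with $\|z\|_x\le3$. Apply Lemma 5(iii) to $\partial_vp$ with $N$ large, and use (i) to change the base point from $x$ to $y$. This gives
$$g^*(x)\le C\int_\Omega\frac{g(y)\,dy}{V(y)(1+\|x-y\|_y)^{d+1}}.$$
Integrating in $x$,
$$\int_\Omega g^*\le C|p|_*.\tag{3}$$
For $y,y'\in B(x,2)$ and real $v$, Cauchy's estimate also gives
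$$|\partial_vp(y)-\partial_vp(y')|\le\|y-y'\|_x\,\|v\|_x\,g^*(x).\tag{4}$$

*Step 2: initial positions.* Choose a maximal family of points $z_a\in\Omega$ for which the sets $B(z_a,\eta)\cap\Omega$ are disjoint. By Lemma 5(i), the balls $B(z_a,C\eta)$ cover $\Omega$. Assign each point of $\Omega$ to the small ball containing it if there is one, and otherwise to the first large ball containing it. The resulting cells $K_a$ have volume $|K_a|\ge c\eta^dt^{-\beta}$ by Lemma 5(ii). Let $x_a\in K_a$ be the center of the ball that Lemma 5(ii) provides inside $B(z_a,\eta)\cap\Omega$.

Join two cells if their closures meet. This graph is connected because $\Omega$ is. The vertices of a finite connected graph can be ordered so that consecutive vertices are at graph distance at most three [13]. In such an order, $K_a\cup K_{a+1}\subset B(x,C\eta)$ for every $x\in K_a$.

Assume $M\mu(K_a)\ge2$ for every $a$. Lay these masses consecutively on $[0,M]$ and cut at the integers. This writes $\mu=M^{-1}\sum_j\mu_j$, where the probability measure $\mu_j$ starts in a cell $K_{a(j)}$ and is carried by that cell and the next. The number of $j$ with $a(j)=a$ is comparable to $M|K_a|$. By (3),
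$$\frac1M\sum_j\inf_{K_{a(j)}}g^*\le C|p|_*.\tag{5}$$

*Step 3: linearization.* Call a cell *free* if $B(x_a,2R)\subset\Omega$. Consider displacements $h=(h_j)$ with $h_j=0$ unless $K_{a(j)}$ is free, normed by $\max_j\|h_j\|_{x_{a(j)}}$. Define
$$F(h)p=\frac1{kM}\sum_{j,i}p(x_{a(j)}+h_j+o_i)-\mu p,\qquad (Th)p=\frac1M\sum_j\partial_{h_j}p(x_{a(j)}).$$
These are functionals on $\Pi_t$ modulo constants, and we give them the norm dual to $|\cdot|_*$.

Assume $\|o_i\|_x\le\eta$ for all $i$ and $x$. When $\|h\|\le R$, all points involved in term $j$ lie in $B(x,CR)$ for every $x\in K_{a(j)}$. When $h=0$, they lie in $B(x,C\eta)$. The mean value theorem, (4) and (5) give, on the ball of radius $R$,
$$\|F(0)\|\le C_1\eta,\qquad\|F(h)-F(h')-T(h-h')\|\le C_1R\|h-h'\|.\tag{6}$$

*Step 4: surjectivity.* Let $\bar g$ equal $g(x_a)$ on each free cell $K_a$, and zero elsewhere. Then
$$\sup_{\|h\|\le1}(Th)p\ge c\int\bar g.$$
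Fix $x\in\Omega$ and a large constant $C_2$, with $R$ small enough that $C_2R\le1$. By Lemma 5(ii), $B(x,C_2R)\cap\Omega$ contains a translate of $B(x,cC_2R)$. By Lemma 5(i) and $\eta\le R$, every point $y$ of the concentric ball of half that radius lies in a free cell, provided $C_2$ is large enough.

For such $y$, (4) gives $g(x)\le C\bar g(y)+CRg^*(x)$. Averaging over $y$,
$$g(x)\le\frac{C}{R^dV(x)}\int_{B(x,C_2R)}\bar g+CRg^*(x).$$
Now integrate over $x$. For fixed $y$, the contributing $x$ lie in $B(y,CR)$ and satisfy $V(x)\asymp V(y)$. With (3), this yields
$$|p|_*\le C\int\bar g+CR|p|_*.$$
For all sufficiently small $R$, it follows that $\sup_{\|h\|\le1}(Th)p\ge\gamma|p|_*$, with $\gamma>0$ independent of $R$ and $\eta$. Comparing support functions shows that the image of the unit ball under $T$ contains the ball of radius $\gamma$.

*Step 5: conclusion.* Fix a small $R\le\gamma/(4C_1)$, and then $\eta\le\min\{R,\gamma R/(4C_1)\}$. The assumptions made on $M$ and the $o_i$ now follow from those in the statement. By (6), Lemma 4 applies, and $y_j=x_{a(j)}+h_j$ satisfies (2). The distance to $\partial\Omega$ follows from the choice of $x_a$, the definition of a free cell, and $\|v\|_x\le Ct^2|v|$.

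Each iteration minimizes a norm on an affine subspace, to within a factor two. This norm is within a polynomial factor of the Euclidean norm. Projected subgradient descent from the least-squares solution therefore needs polynomially many operations. Finally, Markov's inequality for polynomials gives $|p|_*\le Ct^2\|p\|_Q$, which yields the error bound after $J$ iterations. ∎

Combining the two constructions gives the first main result.

> **Theorem 1.** Let Assumptions 1 and 2 hold, fix $A\ge1$, and let $n^{-A}\le\varepsilon\le1/100$. An algorithm using $O(n\log^Cn)$ operations returns, with probability at least $1-Ce^{-n^c}$, a subsample $S$ with
> $$|S|\le CL^\beta\qquad\text{and}\qquad\operatorname{MMD}(P_S,P_n)\le\varepsilon.$$

*Proof.* We may assume that $n$ is large. Choose $t=\lceil CL\rceil=O(\log n)$ so that the error in Lemma 1(i) is at most $\varepsilon/4$. The cells of Lemma 6 have probability at least $ct^{-\beta}$. By Chernoff and union bounds, $\mu=P_n$ satisfies the hypothesis of that lemma with the required probability.

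Take $k$, $u_i$ and $\rho$ from Lemma 3. Apply Lemma 6 with $o_i=\rho u_i$, $M=\lceil Ct^\beta\rceil$ and $J=\lceil(A+1)\log_2n\rceil$. Since $\rho=o(t^{-2})$, Lemma 3 replaces the resulting clusters by $kM$ sample points. The total error is at most
$$\varepsilon/2+Ct^2n^{-A-1}\le\varepsilon.$$
Computing the cell masses and moments takes $n\operatorname{poly}(t)$ operations. The remaining work is $O(n)$. ∎

**Remark 3.** Taking $\varepsilon=n^{-1/2}$ preserves the Monte Carlo accuracy with respect to $P$. The proof also allows $P_n$ to be replaced by any known target whose density is bounded above and below on $\Omega$. The selection can therefore correct sampling bias as well.

Say that $\Omega$ has a *corner* if some point of $\partial\Omega$ is a vertex of a parallelepiped containing $\Omega$. Every convex polytope has one. The second main result shows that Theorem 1 is optimal, even among coresets whose points may be placed anywhere.

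> **Theorem 2.** Let Assumptions 1 and 2 hold. In case (b), suppose also that $\Omega$ has a corner.
>
> (i) If $\nu=m^{-1}\sum_{j=1}^m\delta_{x_j}$, with $x_j\in\mathbb R^d$, satisfies $\operatorname{MMD}(\nu,P)\le\varepsilon$, then $m\ge cL^\beta$.
>
> (ii) If arbitrary real weights are allowed, the minimal number of points is $\Theta(L^d)$.
>
> For $\varepsilon\ge n^{-A}$, both statements hold with $P_n$ in place of $P$, with probability at least $1-Ce^{-n^c}$.

*Proof.* (i) We adapt Bernstein's argument for equal-weight quadrature on an interval [14]. Normalized Legendre reproducing kernels provide polynomials $g_0,g_1$ of degree at most $t$ with
$$g_0(0)=g_1(1/2)=1,\qquad\int_0^1g_0^2\le Ct^{-2},\qquad\int_0^1g_1^2\le Ct^{-1}.$$
We use them to construct $x_0\in\partial\Omega$ and $q$ of degree $O(t)$ such that
$$q(x_0)=1,\qquad\int_\Omega q^2\le Ct^{-\beta}.\tag{7}$$

At a corner, map the parallelepiped affinely onto $[0,1]^d$, with the corner going to zero, and take $q=\prod_lg_0(x_l)$.

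For a $C^2$ domain, place the origin far from $\Omega$, and let $x_0$ be a farthest point of $\overline\Omega$. Rotate so that $x_0=be_1$; we may assume $x_1\ge b/2$ on $\Omega$. The map
$$x\longmapsto\Big(1-\frac{|x|^2}{b^2},\ \frac12+\frac{x_2}{2b},\ \dots,\ \frac12+\frac{x_d}{2b}\Big)$$
embeds $\Omega$ in $[0,1]^d$, with Jacobian bounded away from zero. Compose it with $g_0\otimes g_1\otimes\dots\otimes g_1$. For a product domain, multiply the polynomials of the factors. This proves (7).

Since $\Omega$ contains a ball, (7) implies $\|q\|_Q\le C^t$. Lemma 5(iii), applied to $q^4$ at $x_0$, gives $\int_\Omega q^4\ge ct^{-\beta}$. Put $f=q^2\psi\ge0$, with $\psi$ from Lemma 1(ii) for the degree of $q^4$. Then
$$Pf\le Ct^{-\beta},\qquad P(f^2)\ge ct^{-\beta},\qquad\|f\|_{\mathcal H}+\|f^2\|_{\mathcal H}\le e^{C\omega(t)}.$$
If $\varepsilon\le e^{-C'\omega(t)}$ for a large constant $C'$, the first two bounds also hold for $\nu$, with other constants. Equal weights and $f\ge0$ imply
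$$\nu(f^2)\le m(\nu f)^2.$$
Hence $m\ge ct^\beta$. We may take $t\asymp L$; for bounded $L$ the claim is trivial.

(ii) Carathéodory's theorem gives a measure on at most $\dim\Pi_t$ points that matches all moments of degree at most $t$. With $t=\lceil CL\rceil$, Lemma 1(i) gives the upper bound.

Conversely, if $m<\dim\Pi_t$, some $q\in\Pi_t$ with $\max_{\overline\Omega}|q|=1$ vanishes at all $m$ points. Then $f=q^2\psi$ vanishes there too. As above, $Pf\ge ct^{-\beta}$ and $\|f\|_{\mathcal H}\le e^{C\omega(t)}$. The error is therefore at least $e^{-C\omega(t)}$, which gives $m\ge cL^d$.

Finally, the bounded differences inequality gives $\operatorname{MMD}(P_n,P)\le n^{-1/4}$ with the stated probability. Replacing $\varepsilon$ by $\varepsilon+n^{-1/4}\le2\varepsilon^{1/(4A)}$ changes the lower bounds only by constant factors. Carathéodory's theorem applies to $P_n$ directly. ∎

**Remark 4.** Lemma 6 with $\mu=P$, $k=1$ and $o_1=0$, together with Theorem 2(i), also determines the best error of $m$ freely placed, equally weighted points. It is $\exp(-\Theta(m^{1/\beta}\log m))$ in case (G) and $\exp(-\Theta(m^{1/\beta}))$ in case (E).

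## IV. The General Compactly Supported Case

For the Gaussian kernel, regularity on a single ball already gives coresets of subpolynomial size. The rest of the distribution may be singular or atomic.

> **Theorem 3.** Let $\kappa$ be Gaussian and fix $A>0$. Let $P$ be compactly supported, with a density bounded above and below on some known open ball $U$. The following hold with probability tending to one, with constants that may depend on $P$.
>
> (i) In $O(n\log^Cn)$ operations, one can find a subsample $S$ with $|S|\le n^{C/\log\log n}$ and $\operatorname{MMD}(P_S,P_n)\le n^{-A}$.
>
> (ii) Suppose that the support is a union of disjoint compact sets $E_1,E_2$, and that $\alpha=P(E_1)$ satisfies $|\alpha-j/m|\ge cm^{-3}$ for all integers $j$ and $m\ge1$. Then every subsample with $\operatorname{MMD}(P_S,P_n)\le n^{-A}$ has $|S|\ge n^{c/\log\log n}$.

By the Borel–Cantelli lemma, the arithmetic condition in (ii) holds for almost every $\alpha$.

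*Proof.* (i) Choose $t=\lceil C\log n/\log\log n\rceil$ so that the error in Lemma 1(i) is at most $n^{-A}/4$. Write $\phi=\phi_t$, and let $U'$ be the ball concentric with $U$ and of half its radius.

By equivalence of polynomial norms, there is $\Lambda=C^t=n^{o(1)}$, tending to infinity, that bounds $\phi$ and its first two derivatives on $Q$ in Euclidean norm and satisfies
$$\Gamma:=\int_{U'}D\phi\,D\phi^{\mathsf T}\,dP\succeq\Lambda^{-1}I.$$
Take $k$, $u_i$ and $\rho$ from Lemma 3, applied to the second half of the sample.

Consider the first $\lceil\Lambda^{16}\rceil$ sample points. Keep those outside $U'$, and call this subsample $S_0$. If $N'$ of the points lie in $U'$, let $x_1,\dots,x_M$ be the first $M=\lfloor N'/k\rfloor$ of these. Put $m=|S_0|+kM$ and
$$F(h)=\frac1m\Big(\sum_{x\in S_0}\phi(x)+\sum_{j,i}\phi(x_j+h_j+\rho u_i)\Big)-P_n\phi,\qquad Th=\frac km\sum_jD\phi(x_j)h_j.$$
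Use the norm $\max_j|h_j|$ on displacements and the Euclidean norm on moments. Chebyshev's inequality gives $|F(0)|=O_P(\Lambda^{-7})$ and
$$\widehat\Gamma:=\frac km\sum_jD\phi(x_j)D\phi(x_j)^{\mathsf T}=\Gamma+O_P(\Lambda^{-6}).$$

The choice $h_j=D\phi(x_j)^{\mathsf T}\widehat\Gamma^{-1}v$ solves $Th=v$. With probability tending to one, it verifies condition 1 of Lemma 4 with $\gamma=1/(2\Lambda^2)$. For $R=1/(16\Lambda^3)$, the Lipschitz constant in condition 2 is at most $\Lambda(R+\sqrt d\,\rho)\le\gamma/4$. Condition 3 requires $|F(0)|\le\Lambda^{-5}/128$, which also holds with probability tending to one.

After $O(\log n)$ iterations, $|F(h)|\le n^{-A-1}$. Lemma 3 replaces the clusters by points from the second half of the sample, which are disjoint from $S_0$. The polynomials of Lemma 1(i) have coefficient norm $n^{o(1)}$, so the total error is at most $n^{-A}/2+n^{-A-1+o(1)}$. Computing $P_n\phi$ dominates the running time.

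(ii) Let $W$ be the neighborhood of $E_1$ of radius $\operatorname{dist}(E_1,E_2)/2$. Let $\chi$ be the convolution of $1_W$ with the $N(0,I/t)$ density. On the support, $|\chi-1_{E_1}|\le Ce^{-ct}$.

With $\psi=e^{-|x|^2/4\sigma^2}$, the function $\chi/\psi$ is entire and is bounded by $e^{Ct}$ on any fixed polydisc. Its Taylor polynomial $p$ of a suitable degree $O(t)$ therefore approximates it within $e^{-t}$ on $Q$. Lemma 1(ii) gives $\|p\psi\|_{\mathcal H}\le e^{Ct\log t}$. Consequently, with probability tending to one,
$$|P_S(E_1)-\alpha|\le Ce^{-ct}+e^{Ct\log t}\big(n^{-A}+n^{-1/4}\big).$$
For $t=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small, the right side is at most $Ce^{-ct}$. The left side is at least $c|S|^{-3}$. ∎

We now compare these results with earlier work. Kernel thinning [1]–[4] applies to far more general inputs, including worst-case point sets. Under our assumptions, Theorem 1 reduces its coreset size from about $\sqrt n$ to a power of $\log n$, still in near-linear time. The lower bound of Turner, Liu and Rigollet [15] for equal-weight density estimation is compatible with ours, since it concerns Hölder classes with no lower bound on the density. More recently, Chen et al. [16] proved faster-than-MMD convergence for fixed integrands at stationary point sets. Colasanto et al. [17] found sharp polynomial rates for power kernels. Neither result determines the coreset size for analytic kernels. Subset selection with super-fast error has also been studied for the estimation of fixed-dimensional parameters [18], [19].

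For freely placed nodes, equal-weight polynomial quadrature is classical. Bernstein found the order $t^2$ on an interval [14]. Bondarenko, Radchenko and Viazovska settled the sphere [20], and Dai and Feng treated doubling weights on spheres, balls and simplices [21]. On balls and simplices, [21] already gives the existence of the nodes used in Remark 4. General bounds were given by Peled [22] and Kane [23].

Lemma 6 follows the strategy in [20] of perturbing an equal-mass partition, with a convergent iteration in place of a topological argument. The use of parabolas inside $C^2$ domains appears in work of Dai and Prymak [24]. To our knowledge, the efficient selection of such nodes from a sample, and the resulting sharp coreset sizes, are new.

## V. Conclusion

For regular densities on connected domains, equal weights increase the size of an analytic-kernel coreset by only a power of $L$. The factor is $L$ for smooth boundaries and $L^d$ for polytopes. For the Gaussian kernel, disconnecting the support can raise the size to $n^{\Theta(1/\log\log n)}$, and no further. The results are asymptotic, with dimension and bandwidth fixed, and the constants in our construction are large. Their optimal dependence on the dimension remains open, as does the case of accuracies below every inverse power of $n$.
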